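\documentclass{article}
\usepackage[hscale=0.7,vscale=0.75]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Fast Offline Optimization Is Not Enough: Tight Polynomial-Time Bounds for Risk-Aware Adversarial Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work we determine what polynomial-time algorithms can achieve in adversarial contextual bandits with risk constraints, when the offline problem is itself solvable in polynomial time. With $m$ contexts, $e^d$ policies and a constant number of arms, exponential weights keeps regret and risk violation at $\tilde O(\sqrt{Td})$. Assuming only that one-way functions exist, we show that the best polynomial-time guarantee for either quantity is $\sqrt{T}(md)^{1/4}$, up to a factor $m^{\epsilon}$, whenever $d$ is a fixed power of $m$ and the bound is below $T$. The lower bound uses no oracle. We build a public class of deterministic policies, together with an algorithm that optimizes every cost function over it exactly in polynomial time, and the learner may inspect both. We first treat full-information prediction, where the optimizer works by list decoding: any cost function for which a keyed part of the class is needed reveals the key. We then carry the lower bound over to bandits and match it with a perturbed-leader algorithm that needs no Slater condition.
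\end{abstract}

\section{Introduction}
In the \emph{Contextual Bandits} problem a learner repeatedly sees a context, pulls one of $K$ arms, and tries to do as well as the best policy in a class $\Pi$. EXP4 \citep{auer2002} has regret $O(\sqrt{KT\ln|\Pi|})$ on every sequence of contexts and costs, but it enumerates $\Pi$. A long line of work asks whether the enumeration can be replaced by an offline optimizer, that is, a routine that returns the best policy for a given table of costs. The answer is yes when contexts and costs are i.i.d.\ \citep{agarwal2014}. For i.i.d.\ contexts and adversarial costs, \citet{rakhlin2016} obtained sublinear regret, and \citet{banihashem2026} recently reached the near-optimal rate. For adversarial contexts from a known set of size $m$, \citet{syrgkanis2016} obtained regret $O(m^{1/4}\sqrt{KT\ln|\Pi|})$ in time polynomial in $m$, and asked for an efficient algorithm with the rate of EXP4.

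\citet{sun2016} added adversarial risk constraints to this problem: every pull has a risk as well as a cost, and the average risk should stay below a threshold. Their algorithm EXP4.R has the regret of EXP4 and cumulative violation of order $T^{3/4}$. In online convex optimization the violation has since been lowered to $\tilde O(\sqrt T)$ without Slater's condition \citep{sinha2024,yu2026}. EXP4.R also enumerates $\Pi$, and its authors suggested that an efficient algorithm for adversarial contexts may be hard to find.

Earlier lower bounds leave room for such an algorithm. \citet{hazan2016} proved that black-box access to an optimizer does not suffice in general, and \citet{haghtalab2022} and \citet{block2022} adapted the argument to smoothed adversaries. These results apply to learners that have too little time to list the contexts. They also hide the class behind an oracle, so they do not apply to a learner that knows its policy class and can read the code of its optimizer. \citet{blum1994} used one-way functions to separate offline from online learning without an oracle, but his class lives on exponentially many contexts, and the hardness comes from the learner's inability to write down future contexts.

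This paper considers the setting most favorable to the learner. The contexts can be listed, the class is public, and exact offline optimization is in polynomial time. Write $d$ for an upper bound on $\ln|\Pi|$ and let $K=3$. We show that the worst-case guarantee, for regret and for risk violation alike, is
\begin{align*}
\tilde O\big(\sqrt{Td}\big)\ \text{ with unlimited time},\qquad\text{but}\qquad \sqrt{T}\,(md)^{1/4}\,m^{\pm\epsilon}\ \text{ in polynomial time}.
\end{align*}
This holds for $d=m^\alpha$ with any fixed $\alpha\in(0,1)$, any $\epsilon>0$, and all polynomially bounded $T\ge\sqrt{md}$. The lower bound assumes that one-way functions exist. Under this assumption, no use of an efficient optimizer, black-box or otherwise, yields an efficient algorithm with the guarantees of EXP4 or EXP4.R.

We first work with full information. Given a pseudorandom generator, it is easy to produce unpredictable labels from a short secret, and we use a backward chain of keys in the spirit of \citet{blum1994}. The difficulty is to optimize \emph{exactly}, for \emph{every} cost function, over a class that contains all $2^h$ choices of an $h$-bit secret. We add public policies that are at least as good as the keyed ones, except on cost functions that are correlated with an encoding of the key. On those cost functions the optimizer recovers the key by list decoding \citep{parvaresh2005}. To the best of our knowledge, this is the first polynomial gap between efficient and unrestricted online learning for a class that has both a polynomial-size domain and a polynomial-time exact optimizer.

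We then return to bandits. The matching algorithm, FTPL.R, combines the perturbed leader of \citet{syrgkanis2016} with a multiplicative dual update modeled on the exponential potential of \citet{sinha2024}. Its ingredients are largely known, and its role is to show that the lower bound is tight under risk constraints.

Sec.~\ref{sec:pre} sets up the models. Sec.~\ref{sec:full} builds the class and its optimizer. Sec.~\ref{sec:bandit} gives the lower and upper bounds for bandits, and consequences for smoothed and i.i.d.\ contexts. Complete proofs are in the Appendix.

\section{Preliminaries}
\label{sec:pre}
\subsection{Definitions}
The set of contexts is $\mathcal S=[m]$. We identify a policy with two arms $\pm1$ with a string in $\{\pm1\}^m$. For a nonempty $C\subseteq\{\pm1\}^n$ and $g\in\mathbb R^n$, let
\begin{align*}
\val(C,g)=\max_{c\in C}\ip{g}{c}.
\end{align*}
A \emph{family} is a sequence of classes $\Pi\subseteq\{\pm1\}^m$ indexed by a parameter $h$, which runs over all large powers of two. Each class has a public description. Both $m$ and the length of the description are polynomial in $h$, and $m\ge h$. Asymptotic statements refer to $h\to\infty$.

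An \emph{optimizer} for a family is a deterministic polynomial-time algorithm that, given the description and any rational $g\in\mathbb R^m$, returns a policy $\pi\in\Pi$ with $\ip g\pi=\val(\Pi,g)$. Since $\sum_s c(s,\pi(s))$ is affine in $\pi$, this is the same as exact cost-sensitive classification with arbitrary costs.

In lower bounds, a learner is \emph{efficient} if it is computed by randomized circuits of size polynomial in $h$. The polynomial is arbitrary, and the circuits may depend on the class in any way. In particular, an efficient learner can run the optimizer polynomially many times.

\subsection{Online Prediction with an Offline Optimizer}
\begin{definition}
\label{def:unpred}
A family has an \emph{unpredictable sequence of length $M$} if a polynomial-time sampler, given the description, outputs $\pi^*\in\Pi$ and contexts $x_1,\dots,x_M$ with the following property. With $y_i=\pi^*(x_i)$, every efficient $A$ satisfies
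\begin{align*}
\max_{i\le M}\ \Pr\big[A(x_1,y_1,\dots,x_{i-1},y_{i-1},x_i)=y_i\big]\le\tfrac12+o(1).
\end{align*}
\end{definition}
On such a sequence an efficient learner makes about $M/2$ mistakes, while a majority vote over the consistent policies makes at most $\log_2|\Pi|$. Our only complexity assumption is the following.

\begin{assumption}
\label{as:owf}
One-way functions exist: some function computable by polynomial-size circuits cannot be inverted on a random input, with non-negligible probability, by polynomial-size circuits.
\end{assumption}
By \citet{hill1999}, Assumption~\ref{as:owf} gives, for every polynomial $R=R(h)$, a \emph{pseudorandom generator} $G:\{0,1\}^h\to\{0,1\}^h\times\{\pm1\}^R$. This is a map computed by polynomial-size circuits, whose output on a uniform input no polynomial-size circuit distinguishes from uniform with advantage more than $h^{-\omega(1)}$. The assumption cannot be weakened, as we show in Appendix~\ref{app:necessary}.

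\begin{proposition}
\label{prop:necessary}
If a family has an unpredictable sequence of length $M\ge \max\{1,10\log_2|\Pi|\}$, then Assumption~\ref{as:owf} holds.
\end{proposition}

\subsection{Contextual Bandits with Risk Constraints}
We use the model of \citet{sun2016}, with deterministic policies. Before play, the environment fixes contexts $s_t\in\mathcal S$, costs $c_t\in[0,1]^K$ and risks $r_t\in[0,1]^K$ for $t\le T$. In round $t$ the learner sees $s_t$, pulls any arm $a_t$, and observes only $c_t[a_t]$ and $r_t[a_t]$. A threshold $\beta\in[0,1]$ is known.

\begin{assumption}
\label{as:feas}
The set $\mathcal P=\{w\in\Delta(\Pi):\E_{\pi\sim w}\,r_t[\pi(s_t)]\le\beta\text{ for all }t\}$ is nonempty.
\end{assumption}
The cumulative regret and the cumulative risk violation are
\begin{align*}
R_c=\E\sum_{t=1}^Tc_t[a_t]-\min_{w\in\mathcal P}\sum_{t=1}^T\E_{\pi\sim w}\,c_t[\pi(s_t)],\qquad R_r=\E\sum_{t=1}^T(r_t[a_t]-\beta).
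\end{align*}

\section{Online Learning with an Efficient Optimizer}
\label{sec:full}
The construction rests on one observation. Take a class of $e^k$ strings and plant it, with random signs, on a random fraction of about $1/k$ of the coordinates. Then for any given $g$, a short list of random strings is likely to be at least as good as the planted class. We apply this recursively. Each level splits the contexts into $R$ regions and plants a smaller instance on a fraction of about $1/R$ of each region. The number of unpredictable labels grows by a factor $R$ per level, and the number of contexts by about $R^2$. This is where $M\approx\sqrt m$ comes from.

\subsection{Construction}
Fix an integer $L\ge2$, and set
\begin{align}
\label{eq:params}
R=h^{L^2},\quad D=Rh^{3L},\quad n_\ell=(RD)^\ell,\quad u=4L^3+6L^2,\quad q=uh^2.
\end{align}
The class will have $m_0=n_L=h^{2L^3+3L^2}$ contexts, so $h^u=m_0^2$. Let $\F$ be the field with $R$ elements. A \emph{symbol} is an element of $\Sigma=\F^u$, and a \emph{key} is an element of $\{0,1\}^h$. The number of symbols, $P=R^u$, is polynomial in $h$. We use the following property of the code of \citet{parvaresh2005}, in the form analyzed by \citet{guv2009}. Appendix~\ref{app:lemmas} recalls the short proof.

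\begin{lemma}
\label{lem:code}
There is a polynomial-time map $\Enc:\{0,1\}^h\to\Sigma^R$ with the following property. Given $\mathcal B\subseteq\Sigma$ with $|\mathcal B|<h^u$, one can compute in deterministic polynomial time a list that contains every key $\kappa$ such that $\Enc(\kappa)_j\in\mathcal B$ for more than $q$ indices $j$.
\end{lemma}

\paragraph{Embeddings.}
Split $[Dn]$ into $n$ consecutive groups of size $D$. An \emph{embedding} $\iota:\{\pm1\}^n\to\{\pm1\}^{Dn}$ is given by a position $p_i$ in each group $i$ and a string $z\in\{\pm1\}^{Dn}$. The string $\iota(c)$ is obtained from $z$ by multiplying coordinate $p_i$ by $c[i]$, for each $i$. With $(\iota^*g)[i]=z[p_i]g[p_i]$ we have
\begin{align}
\label{eq:pull}
\ip g{\iota(c)}=\ip{\iota^*g}c+\text{a term that does not depend on $c$}.
\end{align}
In a \emph{random} embedding, the positions and $z$ are independent and uniform.

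\paragraph{Public policies.}
For each level $\ell\in[L]$ and each symbol $\omega\in\Sigma$, draw an independent random embedding $\iota_{\ell,\omega}:\{\pm1\}^{n_{\ell-1}}\to\{\pm1\}^{Dn_{\ell-1}}$. Also draw a list $E_\ell$ of $\lceil 8e^{24}(Dn_{\ell-1})^2P^6\rceil$ independent uniform strings of length $Dn_{\ell-1}$. These tables, the code and the generator $G$ form the public description. They contain no secret.

Let $C_0=\{\pm1\}$. View a string of length $n_\ell$ as $R$ \emph{regions} of length $Dn_{\ell-1}$. Let $C_\ell$ consist of the strings in which at most $q$ regions lie outside $E_\ell$, and each such region lies in $\bigcup_{\omega}\iota_{\ell,\omega}(C_{\ell-1})$.

\paragraph{Keyed policies.}
Take the complete $R$-ary tree of height $L$, with leaves at height $0$. List its internal nodes in preorder as $\nu_1,\dots,\nu_I$. A \emph{stage} is a pair $(i,\kappa)$, where $0\le i\le I$ and $\kappa$ is a key. It determines earlier keys and sign vectors by
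\begin{align}
\label{eq:chain}
\kappa_i=\kappa,\qquad(\kappa_a,b_a)=G(\kappa_{a+1})\quad\text{for }a=i-1,\dots,0.
\end{align}
The nodes $\nu_1,\dots,\nu_i$ are \emph{open}. A \emph{frontier} node is a node that is not open and either has an open parent or is the root. Each frontier node $v$ has a set $C(v)$ of allowed strings:
\begin{align*}
C(v)=\begin{cases}\{b_a[j]\}&\text{if $v$ is a leaf and is the $j$-th child of $\nu_a$ with $a<i$},\\ C_\ell&\text{otherwise, where $\ell$ is the height of $v$.}\end{cases}
\end{align*}
Choose an allowed string at each frontier node and work upward. If the open node $\nu_a$ has height $\ell$ and its children carry $c_1,\dots,c_R$, then $\nu_a$ carries
\begin{align}
\label{eq:assemble}
\big(\iota_{\ell,\omega_1}(c_1),\dots,\iota_{\ell,\omega_R}(c_R)\big),\qquad(\omega_1,\dots,\omega_R)=\Enc(\kappa_a).
\end{align}
Let $S_{i,\kappa}$ be the set of strings that can arise at the root. In particular $S_{0,\kappa}=C_L$. The class is the union over all stages:
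\begin{align*}
\Pi_0=\bigcup_{i=0}^I\ \bigcup_{\kappa\in\{0,1\}^h}S_{i,\kappa}\ \subseteq\{\pm1\}^{m_0}.
\end{align*}

\subsection{Algorithm}
A vector $g\in\mathbb R^{m_0}$ passes down the open part of the tree. The root receives $g$. If an open node $v$ of height $\ell$ receives $g_v=(g_v^{(1)},\dots,g_v^{(R)})$, then its $j$-th child receives $\iota^*_{\ell,\omega_j}g_v^{(j)}$. Thus $g_v$ depends on the keys only through one symbol per ancestor of $v$, and these symbols can be enumerated.

Call a symbol $\omega$ \emph{exceptional} for $g'\in\mathbb R^{Dn_{\ell-1}}$ at level $\ell$ if
\begin{align*}
\val\big(\iota_{\ell,\omega}(C_{\ell-1}),g'\big)>\val(E_\ell,g').
\end{align*}
Alg.~\ref{alg:opt} collects the exceptional symbols, decodes keys from them, and searches only the stages that it finds in this way.

\begin{algorithm}[ht]
\caption{Exact Offline Optimization via List Decoding}
\label{alg:opt}
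\begin{algorithmic}[1]
\STATE {\bfseries Input:} The public description and $g\in\mathbb R^{m_0}$.
\STATE Record a maximizer of $\ip g\cdot$ over $C_L$.
\FOR{$i=1$ to $I$, and each assignment of symbols to the edges from the root to $v=\nu_i$}
\STATE Compute the vector $g_v$ that this assignment gives. Let $\ell$ be the height of $v$.
\STATE Let $\mathcal B$ be the set of symbols that are exceptional at level $\ell$ for some $g_v^{(j)}$, $j\in[R]$.
\STATE Decode $\mathcal B$ into a list of keys by Lemma~\ref{lem:code}.
\STATE For each key $\kappa$ in the list, record a maximizer of $\ip g\cdot$ over $S_{i,\kappa}$.
\ENDFOR
\STATE Return the best recorded policy.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Alg.~\ref{alg:opt}}
The decoder needs $\mathcal B$ to be small for every $g$, including vectors chosen with knowledge of the tables. The next lemma provides this. The point is that its bound does not depend on the number of symbols $P$.

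\begin{lemma}
\label{lem:few}
Let $C\subseteq\{\pm1\}^{n'}$ be nonempty with $\ln|C|\le k$, where $k\ge1$. Let $D\ge8k$ and $n=Dn'$. Independently draw $P$ random embeddings $\iota_1,\dots,\iota_P$ and a list $E$ of $\lceil8e^{24}n^2P^6\rceil$ uniform strings of length $n$. With probability at least $1-2e^{-n^2}$,
\begin{align*}
\big|\{\omega\in[P]:\val(\iota_\omega(C),g)>\val(E,g)\}\big|<4n^2\qquad\text{for all }g\in\mathbb R^n.
\end{align*}
\end{lemma}
The proof is in Appendix~\ref{app:lemmas}. We can now state the main result of the full-information setting.

\begin{theorem}
\label{thm:main}
Suppose Assumption~\ref{as:owf} holds. For all $\alpha\in(0,1)$ and $\epsilon>0$ there is a family $\Pi\subseteq\{\pm1\}^m$ such that:
\begin{enumerate}
\item[(a)] $\ln(|\Pi|+1)\le m^\alpha$;
\item[(b)] the family has an optimizer;
\item[(c)] the family has an unpredictable sequence of length $M\ge m^{(1+\alpha)/2-\epsilon}$.
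\end{enumerate}
Given $G$, a valid description can be sampled in polynomial time with probability at least $1-2^{-h}$.
\end{theorem}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:main}]
A stage has at most $LR$ frontier nodes with more than one allowed string, which gives $\ln(|\Pi_0|+1)\le m_0^{1/L}$. For (b), take the smallest $i$ such that some $S_{i,\kappa}$ contains an optimal policy, and suppose $i\ge1$. If at most $q$ symbols of $\Enc(\kappa)$ were exceptional for their regions, we could replace the other regions of $\nu_i$ by members of $E_\ell$. This would give an optimal policy at stage $i-1$. So more than $q$ symbols are exceptional, and the decoder finds $\kappa$. For (c), run the chain \eqref{eq:chain} from a random last key and present the leaves from left to right. The contexts under $\nu_a$ and all earlier data are determined by $\kappa_a$, while the new labels depend on $b_a$, which looks uniform given $\kappa_a$. A product of copies of $\Pi_0$ gives every $\alpha$. The full proof is in Appendix~\ref{app:main}.
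\end{proof}

\section{Contextual Bandits with Risk Constraints}
\label{sec:bandit}
\subsection{Lower Bound}
We use three arms $\{-1,0,+1\}$. Take the family of Theorem~\ref{thm:main} and add the policy $\pi_\circ$ that always pulls arm $0$. The resulting class $\Pi^+$ has $\ln|\Pi^+|\le d$ for $d=m^\alpha$. Exact cost-sensitive classification over $\Pi^+$ takes one call to the optimizer and one comparison.

\begin{theorem}
\label{thm:lower}
Suppose Assumption~\ref{as:owf} holds. Fix $\alpha\in(0,1)$ and $\epsilon>0$, let $\beta=1/2$, and let $T$ be polynomially bounded in $m$. Put
\begin{align*}
\Gamma=\tfrac1{200}\min\big\{T,\ \sqrt T\,(md)^{1/4}\,m^{-\epsilon}\big\}.
\end{align*}
For every efficient learner for $\Pi^+$ and all large $h$, there is a sequence with zero risks on which $R_c\ge\Gamma$, and a sequence with zero costs on which $R_r\ge\Gamma$. Both sequences are fixed before play and satisfy Assumption~\ref{as:feas}.
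\end{theorem}
The two bounds hold separately, so giving up on one quantity does not help with the other. The first also applies to contextual bandits without constraints.

\begin{proof}[Proof Sketch of Theorem~\ref{thm:lower}]
Repeat each context $x_i$ about $T/M$ times, and give arm $y_i$ an advantage of order $\sqrt{M/T}$. The learner cannot compute $y_i$ from the earlier blocks, and the feedback in the current block is too noisy to reveal it. For the violation, the risk of arm $0$ is one minus the risk of arm $y_i$. Then the equal mixture of $\pi^*$ and $\pi_\circ$ has risk exactly $1/2$ in every round. The full proof is in Appendix~\ref{app:lower}.
\end{proof}

\subsection{Algorithm}
Now let $\Pi$ be any class of maps from $[m]$ to $[K]$, with $\ln|\Pi|\le d$ and $1\le d\le m$. For a table $X\in\mathbb R^{[m]\times[K]}$ write $X(\pi)=\sum_sX(s,\pi(s))$. We consider two ways to draw a policy from a table $X$ at a scale $\gamma>0$, each with its own constant $W$.
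\begin{itemize}
\item \emph{Perturbed leader}, with $W=3\sqrt{md}$. Draw a table $Z$ of independent standard Laplace variables, and call the offline optimizer to minimize $(X+\gamma Z)(\pi)$.
\item \emph{Exponential weights}, with $W=d$. Draw $\pi$ with probability proportional to $e^{-X(\pi)/\gamma}$. This enumerates $\Pi$, and we include it for comparison.
\end{itemize}
FTPL.R is Alg.~\ref{alg:ftpl} with the first sampler. It estimates losses by geometric resampling \citep{neu2013}. The dual variable $\lambda_t$ changes multiplicatively, and the noise grows with its running maximum $\Lambda_t$. Whenever $\lambda_t$ would exceed that maximum, half of the excess is set aside to pay for the larger noise. Setting aside capital at new maxima is a device from game-theoretic probability \citep{dawid2011}.

\begin{algorithm}[ht]
\caption{Follow the Perturbed Leader with Risk Constraints (FTPL.R)}
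\label{alg:ftpl}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $T$, $\beta$, and a sampler with constant $W$.
\STATE Set $\rho=\lceil\sqrt{2KTW}\rceil+K$, $X_0=0$ and $\lambda_1=\Lambda_1=1$.
\FOR{$t=1$ to $T$}
\STATE Receive $s_t$. Set $\gamma_t=4KT\Lambda_t/\rho$.
\STATE Draw $\pi_t$ from $X_{t-1}$ at scale $\gamma_t$. Pull $a_t=\pi_t(s_t)$ and observe $c_t[a_t]$, $r_t[a_t]$.
\STATE Draw fresh policies in the same way until one maps $s_t$ to $a_t$, stopping after at most $T$ draws. Let $J_t$ be the number of draws.
\STATE Obtain $X_t$ from $X_{t-1}$ by adding $J_t(c_t[a_t]+\lambda_tr_t[a_t])$ to entry $(s_t,a_t)$.
\STATE Set $v_t=r_t[a_t]-\beta-2\rho/T$ and $\tilde\lambda_t=\lambda_t\big(1+v_t/(4\rho)\big)$.
\STATE Set $\lambda_{t+1}=\min\{\tilde\lambda_t,(\tilde\lambda_t+\Lambda_t)/2\}$ and $\Lambda_{t+1}=\max\{\Lambda_t,(\tilde\lambda_t+\Lambda_t)/2\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

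\subsection{Analysis of FTPL.R}
\begin{theorem}
\label{thm:upper}
Under Assumption~\ref{as:feas}, Alg.~\ref{alg:ftpl} with either sampler satisfies
\begin{align*}
R_c\le8\rho,\qquad R_r\le3\rho+8\rho\ln(T+5).
\end{align*}
Hence both quantities are $\tilde O(\sqrt{KT}\,(md)^{1/4})$ for FTPL.R, which calls the optimizer at most $T+1$ times per round, and both are $\tilde O(\sqrt{KTd})$ with exponential weights.
\end{theorem}
\begin{proof}[Proof Sketch of Theorem~\ref{thm:upper}]
The regret on the losses $c_t+\lambda_tr_t$ is at most $2\rho\,\E\Lambda_T+(2\rho/T)\sum_t\E(1+\lambda_t)$. The dual update gives $\sum_t\lambda_tv_t=4\rho(\lambda_{T+1}+\Lambda_{T+1}-2)$. Together they yield $R_c+2\rho\,\E\Lambda_{T+1}\le10\rho$. This bounds the regret and also $\E\Lambda_{T+1}$, whose logarithm controls the violation. The full proof is in Appendix~\ref{app:upper}.
\end{proof}
For $K=3$ and polynomially bounded $T$, Theorems~\ref{thm:lower} and~\ref{thm:upper} agree up to a factor $O(m^\epsilon\ln m)$. The price of polynomial running time is therefore a factor of about $(m/d)^{1/4}$.

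\subsection{Extension To Smoothed and I.I.D.\ Contexts}
A distribution on $[m]$ is $\sigma$-smooth if its density with respect to the uniform distribution is at most $1/\sigma$. For online classification against $\sigma$-smooth adversaries, \citet{haghtalab2022} obtain regret $\tilde O(\sqrt{Td}\,\sigma^{-1/4})$ with an optimizer, whereas unlimited time allows a logarithmic dependence on $1/\sigma$. Part (a) below shows that the exponent $1/4$ is optimal in polynomial time. Part (b) concerns the hybrid case proposed by \citet{sun2016}. It shows that a threshold of zero has a computational price even there.

\begin{corollary}
\label{cor:ext}
Suppose Assumption~\ref{as:owf} holds, and let $\epsilon\in(0,1/4)$. There is a family with an optimizer and $\ln|\Pi|\le m^\epsilon$ for which the following hold.
\begin{enumerate}
\item[(a)] For $\sigma=1/m$ and some $T\le m$, every efficient online classifier has expected regret $\Omega(\sqrt T\,\sigma^{-1/4+\epsilon})$ against a $\sigma$-smooth adversary.
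\item[(b)] Let the contexts be i.i.d.\ uniform, the costs zero and $\beta=0$. For some $T\in[m,m^2]$, every efficient learner has $R_r=\Omega(T^{1/3-\epsilon})$ on some sequence of $\{0,1\}$-valued risk functions, fixed before play, that vanish on a policy in $\Pi$. With unlimited time, $R_r\le2\ln|\Pi|\le 2T^\epsilon$ on all such sequences.
\end{enumerate}
\end{corollary}
The proof is in Appendix~\ref{app:lower}.

\section{Conclusion}
We studied whether a fast offline optimizer gives a fast and statistically optimal learner for adversarial contextual bandits with risk constraints. If one-way functions exist, it does not, even when the contexts can be listed and the learner knows the class and the optimizer. The optimal polynomial-time rate for both regret and violation is $\sqrt T(md)^{1/4}$, up to a factor $m^\epsilon$, and FTPL.R attains it.

Our bounds match for a constant number of arms, and we leave the dependence on $K$ open. The degree of the optimizer's running time grows as $\alpha$ and $\epsilon$ shrink, so the construction does not reach classes with $\ln|\Pi|$ polylogarithmic in $m$. The argument also needs the future contexts to be unknown, since they reveal the keys. It does not apply when the whole context sequence is announced in advance.

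\newpage
\appendix
\section*{Appendix}

\section{Proof of Proposition~\ref{prop:necessary}}
\label{app:necessary}
We use the following theorem of \citet{il1989}. Suppose $f$ is efficiently computable and, for every efficient $A$ and all large input lengths, the pairs $(U,f(U))$ and $(A(f(U)),f(U))$ are at total variation distance at least $1/10$, where $U$ is uniform. Then one-way functions exist. Restricting $h$ to powers of two is harmless, by padding.

\begin{proof}
Let $M'$ be the largest power of two with $M'\le M$. Let $f$ map an index $i\in[M']$ and the coins of the sampler to $V_i=(x_1,y_1,\dots,x_{i-1},y_{i-1},x_i)$, which also determines $i$. Since $y_i$ is a function of $\pi^*$ and $V_i$, the chain rule for mutual information gives, in bits,
\begin{align*}
\sum_{i\le M'}H(y_i\mid V_i)=\sum_{i\le M'}I(\pi^*;y_i\mid V_i)\le\log_2|\Pi|.
\end{align*}
A uniform preimage of $V_i$ yields a conditionally independent copy of $y_i$. Two independent bits with the same bias $p$ differ with probability $2p(1-p)$, which is at most half the binary entropy of $p$. Averaged over $i$, the copy is therefore wrong with probability at most $\log_2|\Pi|/(2M')\le1/10$.

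If some efficient $A$ achieved distance below $1/10$ for infinitely many $h$, it would predict some $y_i$ with probability at least $4/5$ for those $h$. This contradicts Definition~\ref{def:unpred}. So $f$ satisfies the hypothesis of the cited theorem.
\end{proof}

\section{Proofs of Lemma~\ref{lem:code} and Lemma~\ref{lem:few}}
\label{app:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:code}]
Write $\F=\{\phi_1,\dots,\phi_R\}$. Fix an irreducible $\chi\in\F[Y]$ of degree $h$, which can be found in polynomial time. View a key as a polynomial $f$ of degree less than $h$ with coefficients in $\{0,1\}\subseteq\F$. Let $f_i=f^{h^i}\bmod\chi$, and define
\begin{align*}
\Enc(f)_j=\big(f_0(\phi_j),\dots,f_{u-1}(\phi_j)\big).
\end{align*}
Given $\mathcal B$, solve a linear system to find a nonzero $Q\in\F[X_0,\dots,X_{u-1}]$ that vanishes on $\mathcal B$ and has degree less than $h$ in each variable. It exists because there are $h^u>|\mathcal B|$ coefficients.

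The univariate polynomial $Q(f_0(Y),\dots,f_{u-1}(Y))$ has degree at most $u(h-1)^2<q$. If more than $q$ symbols of $\Enc(f)$ lie in $\mathcal B$, this polynomial is zero. Reducing modulo $\chi$ shows that $f$ is a root, in the field $\F[Y]/(\chi)$, of
\begin{align*}
Q^*(X)=Q\big(X,X^h,\dots,X^{h^{u-1}}\big).
\end{align*}
Distinct monomials of $Q$ give distinct powers of $X$, so $Q^*$ is nonzero and has degree less than $h^u$. In characteristic two its roots can be listed in deterministic polynomial time \citep{berlekamp1970}. We output the roots that are keys.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Put $a=4\ln P+16$. We first fix $g$ and find a set $H\subseteq\{\pm1\}^n$ with two properties:
\begin{enumerate}
\item[(i)] a uniform string lies in $H$ with probability at least $\frac12e^{-3a/2}$;
\item[(ii)] a random embedding $\iota$ satisfies $\val(\iota(C),g)>\min_{y\in H}\ip gy$ with probability at most $1/(eP)$.
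\end{enumerate}
If $g$ has at most $a/\ln2$ nonzero entries, let $H$ be the set of maximizers of $\ip g\cdot$ on the cube. It has measure at least $e^{-a}$, and the event in (ii) is impossible.

Otherwise, for $\theta\ge0$ put $\tau_s=\tanh(\theta g[s])$ and
\begin{align*}
\Psi(y)=\prod_{s=1}^n(1+\tau_sy[s])=\frac{e^{\theta\ip gy}}{\prod_s\cosh(\theta g[s])}.
\end{align*}
Then $\mu(y)=2^{-n}\Psi(y)$ is a product distribution. Its divergence from the uniform distribution, $\E_\mu\ln\Psi$, is continuous in $\theta$. It equals $0$ at $\theta=0$ and tends to $|\mathrm{supp}(g)|\ln2>a$ as $\theta\to\infty$. Choose $\theta>0$ with $\E_\mu\ln\Psi=a$, and let $H=\{y:\Psi(y)\ge e^{a/2}\}$.

\emph{Property (i).} Pinsker's inequality in each coordinate gives $\sum_s\tau_s^2\le2a$. Since $|x|\le|\sinh x|$,
\begin{align*}
\mathrm{Var}_\mu(\ln\Psi)=\sum_s\frac{(\theta g[s])^2}{\cosh^2(\theta g[s])}\le\sum_s\tau_s^2\le2a.
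\end{align*}
By Chebyshev's inequality, the set $\{y:a/2\le\ln\Psi(y)\le3a/2\}\subseteq H$ has $\mu$-measure at least $1-8/a\ge1/2$. Its uniform measure is therefore at least $\frac12e^{-3a/2}$.

\emph{Property (ii).} For a uniform sign $\zeta$ and $|\tau|\le1$ we have
\begin{align}
\label{eq:moment}
\big(\E(1+\tau\zeta)^k\big)^{1/k}\le\min\{2,e^{k\tau^2/2}\}\le1+k\tau^2.
\end{align}
The first step uses $0\le1+\tau\zeta\le\min\{2,e^{\tau\zeta}\}$ and $\cosh x\le e^{x^2/2}$. The second uses $e^{x/2}\le1+x$ on $[0,1]$.

Condition on the positions $p_1,\dots,p_{n'}$ of $\iota$. The factors of $\Psi(\iota(c))$ at the other coordinates do not depend on $c$, have mean one, and are independent of the remaining factors. Bounding a maximum by a $k$-norm, and using Jensen's inequality and \eqref{eq:moment}, we get
\begin{align*}
\E_z\max_{c\in C}\Psi(\iota(c))
\le\Big(\sum_{c\in C}\E_z\prod_i\big(1+\tau_{p_i}z[p_i]c[i]\big)^k\Big)^{1/k}
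\le e\prod_i(1+k\tau_{p_i}^2).
\end{align*}
The positions are independent and uniform in their groups, so
\begin{align*}
\E\max_{c\in C}\Psi(\iota(c))\le e\cdot\exp\Big(\frac kD\sum_s\tau_s^2\Big)\le e^{1+a/4}.
\end{align*}
Since $\Psi$ is increasing in $\ip gy$, the event in (ii) implies $\max_c\Psi(\iota(c))\ge e^{a/2}$. By Markov's inequality its probability is at most $e^{1-a/4}\le1/(eP)$.

\emph{A fixed $g$.} We have $e^{3a/2}=e^{24}P^6$. By (i), the list $E$ misses $H$ with probability at most $e^{-4n^2}$. By (ii) and independence, the event in (ii) occurs for $4n^2$ or more of the embeddings with probability at most $P^{4n^2}(eP)^{-4n^2}=e^{-4n^2}$. If neither happens, the conclusion holds for $g$.

\emph{All $g$.} Whether the conclusion holds for $g$ depends only on the signs, in $\{-,0,+\}$, of $\ip gv$ for $v\in\{-1,0,1\}^n$. An arrangement of $N$ hyperplanes in $\mathbb R^n$ has at most $\sum_{i\le n}2^i\binom Ni\le(2N+1)^n$ faces. So there are at most $(2\cdot3^n+1)^n\le e^{3n^2}$ sign patterns. A union bound over one representative of each pattern finishes the proof.
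\end{proof}

\section{Analysis of Alg.~\ref{alg:opt} and Proof of Theorem~\ref{thm:main}}
\label{app:main}
Throughout, $L$ is fixed and $h$ is large in terms of $L$.

\begin{lemma}
\label{lem:size}
Let $k_\ell=Rh^{3\ell}$. Then $\ln|C_\ell|\le k_\ell$ for $0\le\ell\le L$, and $\ln(|\Pi_0|+1)\le RD=m_0^{1/L}$.
\end{lemma}
\begin{proof}
The bound for $C_0$ is clear. To specify a member of $C_\ell$, list the regions outside $E_\ell$ and then the contents of all regions. This gives $|C_\ell|\le(2|E_\ell|)^R(P|C_{\ell-1}|)^q$. Both $|E_\ell|$ and $P$ are polynomial in $h$, so by induction
\begin{align*}
\ln|C_\ell|\le O(R\ln h)+uh^2\big(O(\ln h)+k_{\ell-1}\big)\le h^3k_{\ell-1}=k_\ell.
\end{align*}
Consider a stage with $i\ge1$, and a frontier node $v$ with $|C(v)|>1$. If $v$ is a leaf, its parent is $\nu_i$. If $v$ is internal, then in preorder $\nu_i$ comes no earlier than the parent of $v$ and before $v$. So the parent of $v$ is $\nu_i$ or an ancestor of $\nu_i$. Hence there are at most $LR$ such nodes, and $\ln|S_{i,\kappa}|\le LRk_{L-1}=LRD/h^3$. With $I\le R^L$ and $k_L=D$,
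\begin{align*}
\ln(|\Pi_0|+1)\le\ln(2+R^L2^h)+\max\{D,\ LRD/h^3\}\le RD.
\end{align*}
\end{proof}

We have $D\ge8k_{\ell-1}$ for every $\ell\in[L]$, and the tables of level $\ell$ are independent of $C_{\ell-1}$. So Lemma~\ref{lem:few} applies at each level. With probability at least $1-2Le^{-D^2}\ge1-2^{-h}$, every vector has fewer than $4(Dn_{\ell-1})^2$ exceptional symbols at level $\ell$, for all $\ell$. From now on we fix tables with this property.

\begin{lemma}
\label{lem:opt}
Alg.~\ref{alg:opt} is an optimizer for $\Pi_0$.
\end{lemma}
\begin{proof}
\emph{Running time.} To optimize over $C_\ell$, compute for each region the best member of $E_\ell$ and the best member of $\bigcup_\omega\iota_{\ell,\omega}(C_{\ell-1})$. By \eqref{eq:pull}, the second takes $P$ optimizations over $C_{\ell-1}$. Use the second choice in the at most $q$ regions with the largest positive improvement, and the first choice elsewhere. The recursion has depth at most $L$ and branching $RP$, so it takes polynomial time. The same computation finds the exceptional symbols.

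For a given stage, \eqref{eq:pull} and \eqref{eq:assemble} show that the policy $\pi$ assembled from frontier strings $c_v$ satisfies
\begin{align}
\label{eq:decomp}
\ip g\pi=\sum_{v\text{ frontier}}\ip{g_v}{c_v}+\text{a term that does not depend on the strings }c_v.
\end{align}
So we can optimize over $S_{i,\kappa}$ by running \eqref{eq:chain} and optimizing at each frontier node separately. The main loop has at most $IP^{L-1}$ iterations. In each of them
\begin{align*}
|\mathcal B|<4R(Dn_{\ell-1})^2=4n_\ell^2/R\le m_0^2=h^u,
\end{align*}
so Lemma~\ref{lem:code} applies. The entries of $g$ are only added, negated and compared. Hence the running time is polynomial.

\emph{Correctness.} Every recorded policy lies in $\Pi_0$. Let $i$ be the smallest index such that some $S_{i,\kappa}$ contains a maximizer $\pi$ of $\ip g\cdot$ over $\Pi_0$. If $i=0$, Line 2 records a maximizer.

Suppose $i\ge1$. Let $v=\nu_i$ have height $\ell$, let $g_v$ be the vector it receives in stage $(i,\kappa)$, and let $(\omega_1,\dots,\omega_R)=\Enc(\kappa)$. In this stage every child of $v$ is a frontier node with allowed set $C_{\ell-1}$. So in an assembly of $\pi$, the node $v$ carries a string $c$ whose $j$-th region lies in $\iota_{\ell,\omega_j}(C_{\ell-1})$.

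Let $J$ be the set of $j$ such that $\omega_j$ is exceptional for $g_v^{(j)}$. Suppose that $|J|\le q$. For each $j\notin J$, replace the $j$-th region of $c$ by the best member of $E_\ell$ for $g_v^{(j)}$. The new string $c'$ lies in $C_\ell$, and $\ip{g_v}{c'}\ge\ip{g_v}c$.

Now consider the stage $(i-1,\kappa_{i-1})$. It has the same keys at $\nu_1,\dots,\nu_{i-1}$. Its frontier is obtained by replacing the children of $v$ by $v$, whose allowed set is $C_\ell$. Every other frontier node keeps its allowed set, except that leaves under $\nu_{i-1}$ may now take both signs. So $c'$ and the unchanged strings at the other frontier nodes assemble into some $\pi'\in S_{i-1,\kappa_{i-1}}$. By \eqref{eq:pull},
\begin{align*}
\ip g{\pi'}-\ip g\pi=\ip{g_v}{c'-c}\ge0.
\end{align*}
This contradicts the choice of $i$.

Hence $|J|>q$. Consider the iteration for $\nu_i$ in which the edges above $v$ receive the symbols that they have in stage $(i,\kappa)$. There $\omega_j\in\mathcal B$ for all $j\in J$. So $\kappa$ is decoded, and a maximizer over $S_{i,\kappa}$ is recorded.
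\end{proof}

\begin{lemma}
\label{lem:unpred}
The family $\Pi_0$ has an unpredictable sequence of length $R^L$, with distinct contexts.
\end{lemma}
\begin{proof}
Draw $\kappa_{I+1}$ uniformly, and set $(\kappa_a,b_a)=G(\kappa_{a+1})$ for $a=I,\dots,1$. For every $\nu_a$ of height one, give its $j$-th leaf the sign $b_a[j]$. Assembling by \eqref{eq:assemble} gives a policy $\pi^*\in S_{I,\kappa_I}\subseteq\Pi_0$.

Composing the embeddings above a leaf sends that leaf to one coordinate of the root string, and different leaves go to different coordinates. Let $x_1,\dots,x_{R^L}$ be these coordinates, with the leaves taken from left to right.

Let leaf $i$ be the $j$-th child of $\nu_a$. Then $y_i=\eta\,b_a[j]$, where $\eta$ is the product of the signs applied by the embeddings along its path. The ancestors of $\nu_a$, and the parents of all leaves further to the left, have index at most $a$. So $\eta$ and $(x_1,y_1,\dots,x_{i-1},y_{i-1},x_i)$ can be computed in polynomial time from $\kappa_a$ and $b_a[1],\dots,b_a[j-1]$. If $(\kappa_a,b_a)$ were uniform, any predictor would therefore succeed with probability at most $1/2$. A predictor with advantage $\delta$ thus distinguishes $(\kappa_a,b_a)$ from uniform with advantage $\delta$.

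For $a\le a'\le I+1$, let $\mathcal H_{a'}$ be the law of $(\kappa_a,b_a)$ when the chain is started from a uniform pair $(\kappa_{a'},b_{a'})$. Then $\mathcal H_{I+1}$ is the true law and $\mathcal H_a$ is uniform. The laws $\mathcal H_{a'+1}$ and $\mathcal H_{a'}$ are the images, under the same efficient map, of an output of $G$ and of a uniform string. So some efficient circuit distinguishes $G$ from uniform with advantage at least $\delta/I$. Since $I$ is polynomial in $h$, we get $\delta=o(1)$. The circuits are non-uniform, so we may hardwire the tables and the best index $i$ for each $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $L\ge\max\{2,1/\alpha,2/\epsilon\}$. Let
\begin{align*}
N=\big\lfloor m_0^{(\alpha-1/L)/(1-\alpha)}\big\rfloor\ge1,\qquad m=Nm_0,\qquad\Pi=\Pi_0^N,
\end{align*}
with the $N$ copies on disjoint sets of contexts. Since $N^{1-\alpha}\le m_0^{\alpha-1/L}$, Lemma~\ref{lem:size} gives $\ln(|\Pi|+1)\le Nm_0^{1/L}\le m^\alpha$. This is (a). Part (b) follows by applying Lemma~\ref{lem:opt} to each copy.

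For (c), concatenate $N$ independent sequences from Lemma~\ref{lem:unpred}. The result is unpredictable, because a predictor for one copy can sample the other copies itself. Its length is $M=NR^L$, and
\begin{align*}
R^L=m_0^{L/(2L+3)}\ge m_0^{1/2-3/(4L)}.
\end{align*}
Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we have $N^{1-\alpha}\ge m_0^{\alpha-1/L}/2$. Therefore, for large $h$,
\begin{align*}
\frac M{m^{(1+\alpha)/2}}\ge N^{(1-\alpha)/2}\,m_0^{-\alpha/2-3/(4L)}\ge2^{-1/2}\,m_0^{-5/(4L)}\ge m^{-\epsilon}.
\end{align*}
\end{proof}

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:ext}}
\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw $\pi^*$ and the unpredictable sequence of Theorem~\ref{thm:main}. Put $M'=\min\{M,T\}$ and $n=\lfloor T/M'\rfloor\ge T/(2M')$. Let $\delta$ be the power of $1/2$ with $1/64<\delta\sqrt n\le1/32$.

For $i\le M'$, block $i$ consists of $n$ rounds with context $x_i$. In each of these rounds draw a fresh vector $\xi_t$, indexed by the three arms, with
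\begin{align*}
\xi_t[y_i]\sim\mathrm{Ber}(\tfrac12-\delta),\qquad\xi_t[0]=1-\xi_t[y_i],\qquad\xi_t[-y_i]\sim\mathrm{Ber}(\tfrac12+3\delta).
\end{align*}
The mean of $\xi_t[a]$ is then $\frac12+\delta-2\delta ay_i$. In any leftover rounds, use an arbitrary context and $\xi_t\equiv1/2$.

The first environment has $c_t=\xi_t$ and $r_t=0$, so $\pi^*$ is feasible. The second has $c_t=0$ and $r_t=\xi_t$. There the equal mixture of $\pi^*$ and $\pi_\circ$ has risk exactly $1/2$ in every round. In both, the learner's only informative feedback is $\xi_t[a_t]$.

We claim that, for large $h$, $\E[a_ty_i]\le1/4$ for every round $t$ of every block $i$. Consider a modified experiment in which the feedback in block $i$ is $\mathrm{Ber}(\frac12+\delta)$ for every arm. There $a_t$ can be simulated efficiently from $(x_1,y_1,\dots,x_{i-1},y_{i-1},x_i)$. Predict $a_t$ if it is nonzero, and a random sign otherwise. This is correct with probability $(1+\E[a_ty_i])/2$. So in the modified experiment $\E[a_ty_i]\le o(1)$. The bound is uniform in $t$, since the best $t$ can be hardwired.

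Given $\pi^*$ and the contexts, the two experiments agree before block $i$. Each round of that block adds at most
\begin{align*}
\frac{(2\delta)^2}{(\frac12+\delta)(\frac12-\delta)}\le18\delta^2
\end{align*}
to the Kullback--Leibler divergence of the true experiment from the modified one. By Pinsker's inequality their total variation distance, up to round $t$, is at most $3\delta\sqrt n$. So $\E[a_ty_i]$ differs between them by at most $6\delta\sqrt n\le3/16$. This proves the claim.

It follows that $\E\,\xi_t[a_t]\ge\frac12+\frac\delta2$ in every round of every block. In these rounds $\pi^*$ has mean cost $\frac12-\delta$ in the first environment. Thus the expected regret in the first environment and the expected violation in the second are both at least
\begin{align*}
\frac{M'n\delta}2\ge\frac{M'\sqrt n}{128}\ge\frac{\sqrt{M'T}}{200}\ge\Gamma,
\end{align*}
where the last step uses $M\ge(md)^{1/2}m^{-\epsilon}$. Each environment is drawn before play, so some fixed realization of it attains the bound.
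\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ext}]
Apply Theorem~\ref{thm:main} with $\alpha=\epsilon$. The contexts of the sequence are distinct, so $m^{1/2-\epsilon}\le M\le m$.

(a) Every distribution on $[m]$ is $(1/m)$-smooth. Present the unpredictable sequence, with $T=M$. The policy $\pi^*$ makes no mistakes, while an efficient learner makes at least $(\frac12-o(1))M$ in expectation. Finally, $M=\sqrt{TM}\ge\sqrt T\,\sigma^{-1/4+\epsilon}$.

(b) Use $M$ periods of $m$ rounds each, so $T=Mm$. In period $i$, the risk of arm $a$ at context $s$ is $1$ if $s=x_i$ and $a\ne y_i$, and $0$ otherwise. The policy $\pi^*$ has zero risk. The context $x_i$ appears in period $i$ with some probability $p\ge1-1/e$. The learner's pull at its first appearance in that period can be simulated from $(x_1,y_1,\dots,x_{i-1},y_{i-1},x_i)$. Predict this pull, or a random sign if $x_i$ does not appear. By unpredictability, $x_i$ appears and the pull is wrong with probability at least $p/2-o(1)\ge1/4$. So $R_r\ge M/4$ for some fixed sequence of risk functions, and
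\begin{align*}
M\ge T^{(1-2\epsilon)/(3-2\epsilon)}\ge T^{1/3-\epsilon}.
\end{align*}
With unlimited time, follow the majority of the policies not yet seen to incur risk. Each violation removes at least half of them and never removes a policy of zero risk. So there are at most $\log_2|\Pi|\le2\ln|\Pi|$ violations.
\end{proof}

\section{Analysis of FTPL.R}
\label{app:upper}
For the perturbed leader, let $\Phi(X,\gamma)=\E_Z\min_\pi(X+\gamma Z)(\pi)$. For exponential weights, let $\Phi(X,\gamma)=-\gamma\ln\sum_\pi e^{-X(\pi)/\gamma}$. In both cases set $\Phi(X,0)=\min_\pi X(\pi)$.

\begin{lemma}
\label{lem:pot}
Both samplers have the following properties.
\begin{enumerate}
\item[(i)] $\Phi(X,\gamma)\le\min_\pi X(\pi)$.
\item[(ii)] $\Phi(X,\gamma')\ge\Phi(X,\gamma)-(\gamma'-\gamma)W$ for $\gamma'\ge\gamma\ge0$.
\item[(iii)] Let $X'$ be $X$ with $x\ge0$ added to entry $(s,a)$. Let $p$ be the probability that a policy drawn from $X$ at scale $\gamma>0$ maps $s$ to $a$. Then $\Phi(X',\gamma)-\Phi(X,\gamma)\ge px-px^2/\gamma$.
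\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is immediate, since $Z$ is centered. For (ii) with exponential weights, $-\partial\Phi/\partial\gamma$ is the entropy of the sampling distribution, which is at most $d$. For the perturbed leader it suffices, by symmetry of $Z$, to show $\E\max_\pi Z(\pi)\le W$. Each $Z(\pi)$ is a sum of $m$ independent Laplace variables, so $\E e^{\theta Z(\pi)}=(1-\theta^2)^{-m}\le e^{2m\theta^2}$ for $0<\theta\le1/2$. Hence $\E\max_\pi Z(\pi)\le d/\theta+2m\theta$, which equals $3\sqrt{md}$ at $\theta=\frac12\sqrt{d/m}$.

For (iii), let $p'$ be the corresponding probability for $X'$. The function $\Phi(\cdot,\gamma)$ is concave, and its derivative in entry $(s,a)$ at $X'$ is $p'$. So the increment is at least $p'x$. Moreover $p'\ge e^{-x/\gamma}p\ge(1-x/\gamma)p$. For the perturbed leader this holds because a shift by $x/\gamma$ changes the Laplace density by a factor of at most $e^{x/\gamma}$. For exponential weights it holds because the normalizing sum can only decrease.
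\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $2\rho\le T$, since otherwise both bounds follow from $R_c,R_r\le T$. Then $|v_t|\le2$ and $|v_t|/(4\rho)\le1/2$. So $0<\lambda_t\le\Lambda_t$, the sequence $\Lambda_t$ is nondecreasing, and $1+\lambda_t\le2\Lambda_t$.

\emph{Primal bound.} Let $\ell_t=c_t+\lambda_tr_t$ and $\hat\ell_t=X_t-X_{t-1}$. Let $\E_t$ denote expectation given the past, and let $p_t$ be the conditional law of $a_t$. Given $a_t=a$, the count $J_t$ is geometric with parameter $p_t[a]$, truncated at $T$. Therefore
\begin{align}
\label{eq:gr}
\E_t\,\hat\ell_t(s_t,a)=\big(1-(1-p_t[a])^T\big)\ell_t[a]\le\ell_t[a],\qquad\E_t[J_t^2\mid a_t=a]\le2/p_t[a]^2.
\end{align}
Use Lemma~\ref{lem:pot}(iii), \eqref{eq:gr} and $p(1-p)^T\le1/T$. This gives
\begin{align*}
\E_t\big[\Phi(X_t,\gamma_t)-\Phi(X_{t-1},\gamma_t)\big]
&\ge\E_t\,\ell_t[a_t]-\frac{K(1+\lambda_t)}T-\frac{2K(1+\lambda_t)^2}{\gamma_t}\\
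&\ge\E_t\,\ell_t[a_t]-\frac{2\rho}T(1+\lambda_t),
\end{align*}
where the last step uses $K\le\rho$ and the definition of $\gamma_t$.

Sum over $t$, starting from $\Phi(0,0)=0$. By Lemma~\ref{lem:pot}(ii), the changes of scale cost at most $W\gamma_T\le2\rho\Lambda_T$ in total. Let $w^*\in\mathcal P$ be optimal. By Lemma~\ref{lem:pot}(i), \eqref{eq:gr} and the feasibility of $w^*$,
\begin{align*}
\E\,\Phi(X_T,\gamma_T)\le\sum_t\big(\E_{\pi\sim w^*}c_t[\pi(s_t)]+\beta\,\E\lambda_t\big).
\end{align*}
Rearranging,
\begin{align}
\label{eq:primal}
R_c+\E\sum_t\lambda_tv_t\le2\rho\,\E\Lambda_T+2\rho.
\end{align}

\emph{Dual bound.} The last line of Alg.~\ref{alg:ftpl} either keeps the pair $(\tilde\lambda_t,\Lambda_t)$ or replaces both entries by their average. In both cases
\begin{align}
\label{eq:dual}
\lambda_{t+1}+\Lambda_{t+1}=\tilde\lambda_t+\Lambda_t,\qquad\lambda_{t+1}\Lambda_{t+1}\ge\tilde\lambda_t\Lambda_t.
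\end{align}
The first relation telescopes to $\sum_t\lambda_tv_t=4\rho(\lambda_{T+1}+\Lambda_{T+1}-2)\ge4\rho\Lambda_{T+1}-8\rho$. With \eqref{eq:primal} we obtain
\begin{align*}
R_c+2\rho\,\E\Lambda_{T+1}\le10\rho.
\end{align*}
Since $\Lambda_{T+1}\ge1$, this gives $R_c\le8\rho$. Since $R_c\ge-T$, it also gives $\E\Lambda_{T+1}\le T+5$.

The second relation in \eqref{eq:dual}, with $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, gives
\begin{align*}
2\ln\Lambda_{T+1}\ge\ln(\lambda_{T+1}\Lambda_{T+1})\ge\frac1{4\rho}\sum_tv_t-\frac T{4\rho^2}.
\end{align*}
Hence $\sum_t(r_t[a_t]-\beta)\le2\rho+T/\rho+8\rho\ln\Lambda_{T+1}$. Using $T\le\rho^2$ and Jensen's inequality, we conclude that $R_r\le3\rho+8\rho\ln(T+5)$. The stated rates follow because $\rho=O(\sqrt{KTW})$ when $K\le T$, and they are trivial when $K>T$.
\end{proof}

Finite precision suffices for FTPL.R, so the upper and lower bounds hold in the same model of computation. Round each entry of $Z$ to accuracy $\eta$. The leader can change only if two policies have perturbed losses within $2m\gamma_t\eta$ of each other. Distinct policies differ in at least one noise entry, so this has probability at most $2m\eta|\Pi|^2$ per call. With $O(d+\ln(mKT))$ bits per entry, the rounded run agrees with the exact run except with probability $1/T$. This changes $R_c$ and $R_r$ by at most one.

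\end{document}
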